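# The Cost of Accuracy in Distributed Kernel Interpolation on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed kernel interpolation, introduced by Lin, Sun and Wang, interpolates noisy spherical data on disjoint blocks and averages the results. With blocks of sizes $n_j$, its training cost is $T=\sum_jn_j^3$. We study how far the method can be improved by changing the sites, blocks and weights, all chosen before the outputs are seen. For any fixed spherical basis function and $s>d/2$, the worst-case mean squared $L^2$ error on the unit ball of $H^s(\mathbb S^d)$ is at least of order $T^{-s/(s+d)}$. With nonnegative weights it is at least of order $T^{-2s/(2s+3d)}$. The minimax rate from $N$ samples therefore requires a block of order $\sqrt{K_*}$, where $K_*=N^{d/(2s+d)}$, and a block of order $K_*$ if the weights are nonnegative. For polyharmonic kernels of integer order $\gamma\ge s$ and freely placed sites, both thresholds are attained when $d\ge3$, and up to a logarithm when $d=2$. For the same kernels, signed weights and blocks of size $O(\log^dN)$ give the rate $N^{-s/(s+d)}$, up to logarithms, on every prescribed quasi-uniform set.

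## 1. Introduction

Directional measurements, such as those of geophysics and planetary science, are naturally treated as scattered data on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. We consider data $D=\{(x_i,y_i)\}_{i=1}^{|D|}$ with
$$y_i=f^*(x_i)+\varepsilon_i,\tag{1.1}$$
where the $\varepsilon_i$ are independent, with mean zero and a fixed variance $\sigma^2>0$.

Minimal norm interpolation with a positive definite kernel $\phi$ is a standard way to fit such data. It takes $O(|D|^3)$ operations with a dense solver, and by Schaback's uncertainty relation [14] its accuracy comes with poor conditioning. Tikhonov regularization [4, 7] and spectral filters [10] are the usual remedies.

Lin, Sun and Wang [8] proposed another remedy, distributed kernel interpolation (DKI). The data are split into quasi-uniform blocks $D_1,\dots,D_m$, an interpolant $f_{D_j}$ is computed on each block, and the output is
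$$\overline f_D=\sum_{j=1}^mw_jf_{D_j}\tag{1.2}$$
with $w_j=|D_j|/|D|$. Averaging damps the noise, and the training cost drops to $\sum_j|D_j|^3$. For $N$ samples and $f^*$ in the native space $H^\gamma$, they prove a mean squared error of order $N^{-2\gamma/(6\gamma+d+2)}$, using blocks of about $N^{d/(6\gamma+d+2)}$ points. It is noted in [10] that this rate is not optimal.

Small blocks are the point of the method. We therefore ask for the least error that an estimator of the form (1.2) can have at a given cost. We prove a lower bound for all sites, partitions and real weights. For polyharmonic kernels we match it, up to the logarithmic qualifications stated in Section 3. The answer depends on the signs of the weights. When $d\ge2$ and the sites may be chosen, negative weights reduce the block size needed for the minimax rate to essentially its square root. On the circle they do not.

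The closest limits that we know concern other distributed methods.

* For the average of ridge estimators studied in [19], Shang and Cheng [16] and Liu, Shang and Cheng [9] determine how many machines can be used. For univariate smoothing splines, each machine needs about $N^{1/(2s+1)}$ samples, which is the effective dimension.
* Zhu and Lafferty [20] and Szabó and van Zanten [17] obtain the rate $(Nb)^{-s/(s+1)}$, up to logarithms, in an intermediate regime where each machine sends $b$ bits. Our rate on the circle has this form, with the block size in place of $b$. In higher dimensions the square of the block size appears instead.
* Mücke et al. [12] study averaged minimal norm interpolants in linear regression.

These results do not cover (1.2) with arbitrary blocks and weights. To our knowledge, the cost bounds and signed constructions below are new. The classical tools that they use are credited where they appear.

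Section 2 fixes notation and states an uncertainty relation for a single block. Section 3 presents the main results. Section 4 develops the estimates behind the constructions, and Section 5 proves the results of Sections 2 and 3. Section 6 compares the exponents in an example.

## 2. Uncertainty Relation for a Single Block

Let $d\ge1$ and let $\omega$ be the uniform probability measure on $\mathbb S^d$. The inner product and norm of $L^2(\omega)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let $\{Y_{k,l}\}$ be a real orthonormal basis of spherical harmonics, with $k$ the degree, and let $\hat f_{k,l}=\langle f,Y_{k,l}\rangle$. The Sobolev space $H^s$ has norm
$$\|f\|_{H^s}^2=\sum_{k,l}(1+k)^{2s}\hat f_{k,l}^2.$$
We always assume $s>d/2$. The closed cap with centre $x$ and geodesic radius $r$ is $B(x,r)$. Positive constants $c,C,C_0,\dots$ depend only on $d,s,\phi,\sigma$ unless stated otherwise, and $a\sim b$ means $cb\le a\le Cb$.

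A *spherical basis function* (SBF) is a kernel
$$\phi(x\cdot x')=\sum_{k,l}\hat\phi_kY_{k,l}(x)Y_{k,l}(x'),\qquad \hat\phi_k>0,\quad\phi(1)<\infty.$$
Its native space $\mathcal N_\phi$ has norm $\|f\|_\phi^2=\sum_{k,l}\hat f_{k,l}^2/\hat\phi_k$. Write $\phi_x$ for the function $x'\mapsto\phi(x\cdot x')$.

For a nonempty finite set $X$ and $x\in X$, let $\chi_x\in\operatorname{span}\{\phi_z:z\in X\}$ be the function equal to $1$ at $x$ and $0$ on the rest of $X$. Put
$$I_Xf=\sum_{x\in X}f(x)\chi_x,\qquad V(X)=\sum_{x\in X}\|\chi_x\|^2.$$
On $\mathcal N_\phi$, the operator $I_X$ is the orthogonal projector with null space
$$\mathcal Z_X=\{v\in\mathcal N_\phi:v|_X=0\}.$$
The interpolant of pure noise on $X$ has mean squared norm $\sigma^2V(X)$.

We measure how much of the polynomials of degree at most $L$ a block reproduces by the partial trace
$$\operatorname{tr}_L(X)=\sum_{k\le L}\sum_l\langle I_XY_{k,l},Y_{k,l}\rangle.$$
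This quantity cannot be large unless the block also passes noise.

**Proposition 2.1.** *Let $\phi$ be an SBF, let $c_\phi=\hat\phi_0/\phi(1)$, and let $K$ be the dimension of the spherical polynomials of degree at most $L$. Every nonempty finite $X\subset\mathbb S^d$ satisfies*
$$\langle I_X1,1\rangle\ge c_\phi,\qquad 0\le\operatorname{tr}_L(X)\le|X|,\tag{2.1}$$
*and*
$$\operatorname{tr}_L(X)^2\le V(X)\min\{K|X|,\ c_\phi^{-2}|X|^3\}.\tag{2.2}$$

The two bounds in (2.2) cross at $|X|=c_\phi\sqrt K$, which is where the square root threshold comes from. The second contains $|X|^3$, the cost of interpolating on $X$.

## 3. Cost and Accuracy of Distributed Kernel Interpolation

A *scheme* is a finite list of pairwise disjoint, nonempty, finite sets $\Lambda_j\subset\mathbb S^d$, together with real weights $w_j$. It is fixed before the outputs are observed. Each site carries one observation (1.1), and the estimator is (1.2).

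Write $n_j=|\Lambda_j|$ and
$$A=\sum_jw_jI_{\Lambda_j},\qquad \mathcal V=\sum_jw_j^2V(\Lambda_j).$$
Since the blocks are disjoint, the risk of the scheme is
$$\mathcal R:=\sup_{\|f^*\|_{H^s}\le1}\mathbf E\|\overline f_D-f^*\|^2=\|\mathrm{Id}-A\|^2_{H^s\to L^2}+\sigma^2\mathcal V.\tag{3.1}$$
For $N,T\ge1$, let $\mathcal E(N,T)$ be the infimum of $\mathcal R$ over schemes with $\sum_jn_j\le N$ and $\sum_jn_j^3\le T$. Let $\mathcal E_+(N,T)$ be the infimum over those that also have $w_j\ge0$ for all $j$. In neither case need the weights sum to one.

**Theorem 3.1.** *For every SBF $\phi$, every $s>d/2$ and all $N,T\ge1$,*
$$\mathcal E(N,T)\ge c\Big(N^{-\frac{2s}{2s+d}}+T^{-\frac s{s+d}}\Big),\qquad \mathcal E_+(N,T)\ge c\Big(N^{-\frac{2s}{2s+d}}+T^{-\frac{2s}{2s+3d}}\Big).$$

The first term is the classical minimax rate, and the terms in $T$ are the new ones. Put $K_*=N^{d/(2s+d)}$, and note that $\sum_jn_j^3\le N\max_jn_j^2$. A risk of order $N^{-2s/(2s+d)}$ thus requires a cost of order at least $NK_*$ and a block of order at least $\sqrt{K_*}$. With nonnegative weights, these become $NK_*^2$ and $K_*$.

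The bounds are attained for the following kernels.

**Definition 3.2.** An SBF is *polyharmonic of order $\gamma$* if $\hat\phi_k=1/Q(k(k+d-1))$ for a real polynomial $Q$ of degree $\gamma>d/2$.

The spherical Matérn kernels $\hat\phi_k=(a^2+k(k+d-1))^{-\gamma}$, with $a>0$ and integer $\gamma>d/2$, are examples. For polyharmonic kernels we build a signed scheme in three steps.

* *Step 1. Telescoping.* Pass from a coarse quasi-uniform set to a fine one by inserting small groups of points. The fine interpolant is the coarse one plus a sum of differences of interpolants.
* *Step 2. Localization.* In each difference, keep the points near the inserted group and replace all others by a sparse graded set. The difference barely changes, and it now involves two small blocks.
* *Step 3. Noise reduction.* The two blocks carry independent noise, which does not cancel far from the group. To damp it, replace each distant point by a small regular polygon. Then repeat the blocks to use up the sample budget.

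Set $\lambda_d(n)=\sum_{k=1}^nk^{1-d}$. This equals $n$ for $d=1$, grows like $\log n$ for $d=2$, and is bounded for $d\ge3$.

**Theorem 3.3.** *Let $\phi$ be polyharmonic of order $\gamma$ and let $d/2<s\le\gamma$. For all integers $N\ge2$ and $\bar n\ge C_0\log^dN$, there is a scheme with at most $N$ sites and at most $\bar n$ points in each block such that*
$$\mathcal R\le C\left(N^{-\frac{2s}{2s+d}}+\Big(\frac{\lambda_d(\bar n)}{N\bar n^2}\Big)^{\frac s{s+d}}\right).$$

In particular, blocks of size $O(\sqrt{K_*})$ give the minimax rate for $d\ge3$. Blocks of size $O(\sqrt{K_*\log N})$ give it for $d=2$.

**Corollary 3.4.** *Let $\phi$ and $s$ be as in Theorem 3.3. For all $N,T\ge1$,*
$$\mathcal E_+(N,T)\sim N^{-\frac{2s}{2s+d}}+T^{-\frac{2s}{2s+3d}}.$$
*If $N\ge2$ and $T\ge C_0'N\log^{2d}N$, then*
$$\mathcal E(N,T)\sim N^{-\frac{2s}{2s+d}}+\begin{cases}(NT)^{-\frac s{2s+2}},&d=1,\\[2pt] T^{-\frac s{s+d}},&d\ge3.\end{cases}$$
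*For $d=2$ and the same $N,T$,*
$$c\Big(N^{-\frac s{s+1}}+T^{-\frac s{s+2}}\Big)\le\mathcal E(N,T)\le C\Big(N^{-\frac s{s+1}}+(T/\log T)^{-\frac s{s+2}}\Big).$$

Theorem 3.3 chooses its own sites. At nearly linear cost this freedom is not needed.

**Theorem 3.5.** *Let $\phi$ and $s$ be as in Theorem 3.3. Let $\Lambda$ be any set of $N\ge2$ sites with mesh norm $h_\Lambda:=\max_x\operatorname{dist}(x,\Lambda)\le\tau N^{-1/d}$. Then $\Lambda$ has a partition and real weights such that*
$$\max_jn_j\le C\log^dN,\qquad\sum_jn_j^3\le CN\log^dN,\qquad\mathcal R\le C\Big(\frac{\log^dN}N\Big)^{\frac s{s+d}},$$
*where $C$ also depends on $\tau$.*

Quasi-uniform sets satisfy the hypothesis. By Theorem 3.1, the exponent $s/(s+d)$ is the best possible at this cost. For $s=\gamma$ it exceeds the exponent $2\gamma/(6\gamma+d+2)$ of [8], although the blocks are only polylogarithmic in size.

## 4. Operator Differences via Localization

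Throughout this section $\phi$ is polyharmonic of order $\gamma$. Then $\mathcal N_\phi=H^\gamma$ with equivalent norms. The elliptic differential operator $\mathcal Q=Q(-\Delta)$ satisfies
$$\mathcal Q\phi_x=\delta_x,\qquad\langle u,v\rangle_\phi=\langle\mathcal Qu,v\rangle$$
in the sense of distributions. In particular, functions with disjoint supports are orthogonal in $\mathcal N_\phi$.

Let $B=B(x,r)$ with $r\le1$, and write $\|u\|_{j,B}$ for the $H^j(B)$ norm. We use three standard facts. Each follows from its Euclidean version by rescaling in normal coordinates, and the constants do not depend on $r$.

* **(F1)** For $0\le j\le\gamma$, we have $r^j\|u\|_{j,B}\le C(\|u\|_{0,B}+r^\gamma\|u\|_{\gamma,B})$.
* **(F2)** There is $\delta=\delta(d,\gamma)\in(0,1/4]$ with the following property. If every point of $B$ lies within $2\delta r$ of a zero of $u\in H^\gamma$, then $\|u\|_{0,B}\le Cr^\gamma\|u\|_{\gamma,B}$.
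* **(F3)** If $\mathcal Qu=0$ in $B$, then $r^j\|u\|_{j,B(x,r/2)}\le C\|u\|_{0,B}$ for $0\le j\le2\gamma$.

Here (F1) is the inequality for intermediate derivatives and (F3) is interior elliptic regularity. Fact (F2) goes back to Duchon [3]. It holds because $u$ is uniformly within $Cr^{\gamma-d/2}\|u\|_{\gamma,B}$ of a polynomial of degree less than $\gamma$, and for small $\delta$ the zeros of $u$ in $B$ form a norming set for such polynomials. We fix this $\delta$.

### 4.1. Decay on graded sets and operator differences

A *scale function* is a function $\rho:\mathbb S^d\to(0,1]$ with Lipschitz constant at most $\eta$. The constant $\eta\in(0,1/4]$ is fixed in the proof of Lemma 4.1.

A finite set $X$ is *$\rho$-dense* if $\operatorname{dist}(x,X)\le\delta\rho(x)$ for all $x\in\mathbb S^d$. It is a *$\rho$-net* if, in addition, $\operatorname{dist}(z,z')\ge\delta\rho(z)/16$ for all distinct $z,z'\in X$. By volume comparison, a $\rho$-net satisfies $\sum_{z\in X}\rho(z)^d\le C$.

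The next lemma adapts to graded sets the cutoff argument for exponential decay used in [6, 11]. See also the local Lagrange functions of [5].

**Lemma 4.1.** *Let $X$ be $\rho$-dense and let $G\subset\mathbb S^d$ be closed and nonempty. Suppose that $u\in\mathcal Z_X$ is orthogonal in $\mathcal N_\phi$ to every $v\in\mathcal Z_X$ whose support misses $G$.*

*(i) If $\rho\le r$ on $G$, then $\|u\|\le Cr^\gamma\|u\|_\phi$.*

*(ii) Suppose $G\subset B(z_0,R)$, $\rho=h$ on $B(z_0,3R)$, and $R\ge2h$. Then there is $u^\flat\in\mathcal Z_X$, supported in $B(z_0,2R)$ and equal to $u$ on $G$, with $\|u-u^\flat\|_\phi\le Ce^{-cR/h}\|u\|_\phi$.*

*Proof.* Choose a maximal family of disjoint caps $B(z_a,\rho_a/8)$, where $\rho_a=\rho(z_a)$. The caps $B(z_a,\rho_a/3)$ then cover the sphere. Put $B_a=B(z_a,\rho_a)$, and call $a$ and $b$ neighbours if $B_a\cap B_b\neq\emptyset$. Neighbours satisfy
$$\frac{\rho_b}{\rho_a}\le\frac{1+\eta}{1-\eta}\le e^{3\eta},$$
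so each index has boundedly many neighbours. Take a smooth partition of unity $\{\theta_a\}$ such that $\theta_a$ is supported in $B(z_a,\rho_a/2)$ and has $j$th derivatives $O(\rho_a^{-j})$.

Let $v\in\mathcal Z_X$. Leibniz's rule, (F1) and (F2) give $\|\theta_av\|_\phi\le C\|v\|_{\gamma,B_a}$. Fact (F2) also applies to $\theta_av$. Hence
$$\sum_a\|\theta_av\|_\phi^2\le C\|v\|_\phi^2,\qquad\|\theta_av\|\le C\rho_a^\gamma\|\theta_av\|_\phi.\tag{4.1}$$
In both $L^2$ and $\mathcal N_\phi$, the functions $\theta_av$ and $\theta_bv$ are orthogonal unless $a$ and $b$ are neighbours. All constants so far are uniform in $\eta\le1/4$.

Let $|a|$ be the distance in the neighbour graph from $a$ to the set $\{b:B_b\cap G\ne\emptyset\}$. Put
$$\Theta_k=\sum_{|a|\ge k}\theta_a,\qquad t_k=\sum_{|a|\ge k}\|\theta_au\|_\phi^2.$$
For $k\ge1$, the hypothesis gives $\langle u,\Theta_ku\rangle_\phi=0$. Therefore
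$$\|\Theta_ku\|_\phi^2=-\langle\Theta_ku,(1-\Theta_k)u\rangle_\phi\le C(t_{k-1}-t_{k+1}),\tag{4.2}$$
since only neighbours with $|a|=k$ and $|b|=k-1$ contribute.

We have $\Theta_k=1$ on $B_a$ whenever $|a|\ge k+1$. Applying (4.1) to $\Theta_ku$ thus gives $t_{k+1}\le C\|\Theta_ku\|_\phi^2$. Together with (4.2), this yields $t_{k+1}\le\frac C{1+C}t_{k-1}$. Consequently
$$t_k\le Cq^k\|u\|_\phi^2,$$
with $q<1$ independent of $\eta$. We now fix $\eta$ so small that $qe^{6\gamma\eta}<1$.

In case (i), we have $\rho_a\le2re^{3\eta|a|}$. By (4.1),
$$\|u\|^2\le C\sum_a\rho_a^{2\gamma}\|\theta_au\|_\phi^2\le Cr^{2\gamma}\sum_{k\ge0}e^{6\gamma\eta k}t_k\le Cr^{2\gamma}\|u\|_\phi^2.$$

In case (ii), a cap $B_a$ that meets $B(z_0,2R)$ has $\rho_a\le4h/3$. Its centre then lies in $B(z_0,3R)$, so $\rho_a=h$. Let $k=\lfloor R/(2h)\rfloor\ge1$. By induction on $|a|$,
$$B_a\subset B(z_0,R+2h(|a|+1))\subset B(z_0,2R)\qquad\text{for }|a|<k.$$
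Take $u^\flat=(1-\Theta_k)u$ and apply (4.2). ∎

**Lemma 4.2.** *Let $R\ge2h$. For $i=1,2$, let $X_i$ be $\rho_i$-dense, where $\rho_i=h$ on $B(z_0,3R)$. Suppose that $X_1$ and $X_2$ have the same points in $B(z_0,2R)$. If $E\subset B(z_0,R)\setminus X_1$ is finite, then*
$$\big\|(I_{X_1\cup E}-I_{X_1})-(I_{X_2\cup E}-I_{X_2})\big\|_{\mathcal N_\phi\to\mathcal N_\phi}\le Ce^{-cR/h}.$$

*Proof.* We may assume $E\neq\emptyset$. The operator $P_i=I_{X_i\cup E}-I_{X_i}$ is the orthogonal projector onto $\mathcal Z_{X_i}\ominus\mathcal Z_{X_i\cup E}$. Lemma 4.1(ii) applies to every element of this space, with $G=E$. Let $\xi=Ce^{-cR/h}$ be the factor in that lemma.

Let $u_1$ be a unit vector in the range of $P_1$. Then $u_1^\flat\in\mathcal Z_{X_2}$, so $u_2=P_2u_1^\flat$ agrees with $u_1$ on $E$. Likewise $u_2^\flat$ lies in $\mathcal Z_{X_1}$ and agrees with $u_1$ on $E$, so $P_1u_2^\flat=u_1$. It follows that $1\le\|u_2^\flat\|_\phi\le(1+\xi)\|u_2\|_\phi$, and hence
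$$\|u_1^\flat-u_2\|_\phi^2=\|u_1^\flat\|_\phi^2-\|u_2\|_\phi^2\le(1+\xi)^2-(1+\xi)^{-2}\le C\xi.$$
Thus $(\mathrm{Id}-P_2)P_1$ has norm at most $C\sqrt\xi$. By symmetry, so does $(\mathrm{Id}-P_1)P_2$, and therefore its adjoint. The identity
$$P_1-P_2=(\mathrm{Id}-P_2)P_1-P_2(\mathrm{Id}-P_1)$$
finishes the proof. ∎

### 4.2. Noise reduction by polygons

Let $Z$ be a $\rho$-net. To each $z\in Z$ attach an integer $p_z\ge1$, with $p_z=1$ if $d=1$. Put $r_z=\delta\rho(z)/200$ and choose a point $o_z$ at distance $r_z$ from $z$.

If $p_z=1$, let $\Gamma_z=\{z\}$. Otherwise choose orthonormal coordinates in which
$$o_z=\mathbf e_{d+1},\qquad z=\sin r_z\,\mathbf e_1+\cos r_z\,\mathbf e_{d+1},$$
and let $\Gamma_z$ be the orbit of $z$ under rotations by multiples of $2\pi/p_z$ in the $(\mathbf e_1,\mathbf e_2)$-plane. This is the vertex set of a regular polygon through $z$.

The next proposition shows that interpolation on a polygon averages the noise at its vertices. The effect is in the spirit of benign overfitting [1].

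**Proposition 4.3.** *The set $X=\bigcup_{z\in Z}\Gamma_z$ satisfies*
$$V(X)\le C\sum_{z\in Z}\rho(z)^d\,\frac{\lambda_d(p_z)}{p_z}.$$
*In particular, $V(Z)\le C$ for every $\rho$-net $Z$.*

*Proof.* Fix $z$ and drop it from the notation. The caps $B(z',5r_{z'})$, $z'\in Z$, are disjoint, so the cap $B=B(o,4r)$ meets $X$ only in $\Gamma$. The set $X$ contains $Z$ and is therefore $\rho$-dense.

Let $v\in\mathcal N_\phi$ be supported in $B$. Its projection $u=v-I_Xv$ onto $\mathcal Z_X$ satisfies the hypothesis of Lemma 4.1 with $G=B$. Hence
$$\|u\|\le Cr^\gamma\|u\|_\phi,\qquad\|I_Xv\|\le\|v\|+Cr^\gamma\|v\|_\phi.\tag{4.3}$$
If $p=1$, take for $v$ a smooth bump of radius $r$ with $v(z)=1$. This gives $\|\chi_z\|^2\le Cr^d$, as required.

Let $p\ge2$, and allow complex-valued functions. Let $\vartheta$ be the polar angle in the $(\mathbf e_1,\mathbf e_2)$-plane. For integers $-p/2<k\le p/2$, put
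$$g_k=\sum_{x\in\Gamma}e^{ik\vartheta(x)}\chi_x.$$
Parseval's identity gives $\sum_{x\in\Gamma}\|\chi_x\|^2=p^{-1}\sum_k\|g_k\|^2$. It is therefore enough to prove
$$\|g_k\|^2\le Cr^d(1+|k|)^{1-d}.\tag{4.4}$$

Let $t=r/(2+2|k|)$. Take a smooth bump equal to $1$ on the circle that carries $\Gamma$, supported within distance $t$ of that circle, and with $j$th derivatives $O(t^{-j})$. Let $v_k$ be its product with $e^{ik\vartheta}$. The $j$th derivatives of $v_k$ are again $O(t^{-j})$, and its support has measure $O(rt^{d-1})$. Thus
$$g_k=I_Xv_k,\qquad\|v_k\|^2+t^{2\gamma}\|v_k\|_\phi^2\le Crt^{d-1}.\tag{4.5}$$
For any fixed $k_0$, (4.3) and (4.5) prove (4.4) when $|k|\le k_0$.

For $|k|>k_0$, let $U=I_\Gamma v_k$ be the interpolant on the polygon alone, so that $\|U\|_\phi\le\|v_k\|_\phi$. By uniqueness of the interpolant, rotation by $2\pi/p$ multiplies $U$ by $e^{2\pi ik/p}$. All frequencies of $U$ in $\vartheta$ are therefore congruent to $k$ modulo $p$, and so have absolute value at least $|k|$.

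The cap $B$ is invariant under rotations in $\vartheta$. In normal coordinates at $o$, the vector field $\partial_\vartheta$ is linear. With (F1), this gives
$$|k|^\gamma\|U\|_{0,B}\le\|\partial_\vartheta^\gamma U\|_{0,B}\le C\sum_{j\le\gamma}r^j\|U\|_{j,B}\le C\big(\|U\|_{0,B}+r^\gamma\|U\|_\phi\big).$$
Choose $k_0$ so that the first term on the right can be absorbed. Then (4.5) yields
$$\|U\|_{0,B}^2\le Crt^{d-1}.\tag{4.6}$$

Let $\zeta$ be a smooth cutoff equal to $1$ on $B(o,2r)$, supported in $B(o,3r)$, and with $j$th derivatives $O(r^{-j})$. Then
$$g_k=I_X(\zeta U)=\zeta U-u,$$
where $u$ is the projection of $\zeta U$ onto $\mathcal Z_X$.

The distribution $\mathcal Q(\zeta U)$ is a combination of point masses on $\Gamma$ plus a smooth function $F$ supported in the annulus $2r\le\operatorname{dist}(\cdot,o)\le3r$. Cover the annulus by boundedly many caps of radius $r/4$ centred in it. Since $\mathcal QU=0$ off $\Gamma$, fact (F3) gives $\|F\|\le Cr^{-2\gamma}\|U\|_{0,B}$. As $u$ vanishes on $\Gamma$, (4.3) gives
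$$\|u\|_\phi^2=|\langle\zeta U,u\rangle_\phi|=|\langle F,u\rangle|\le Cr^\gamma\|F\|\,\|u\|_\phi.$$
Using (4.3) once more, we obtain $\|u\|\le Cr^{2\gamma}\|F\|\le C\|U\|_{0,B}$. Hence $\|g_k\|\le C\|U\|_{0,B}$, and (4.6) proves (4.4). ∎

### 4.3. A signed sum of small interpolants

We need the following special case of the error estimate of Narcowich, Sun, Ward and Wendland [13, Theorem 5.5]. We include its short proof.

**Lemma 4.4.** *Let $\Xi$ be an $h$-net for a constant $h\in(0,1]$, and let $d/2<s\le\gamma$. Then $\|\mathrm{Id}-I_\Xi\|_{H^s\to L^2}\le Ch^s$.*

*Proof.* By (4.1), $\|v-I_\Xi v\|\le Ch^\gamma\|v\|_\phi$ for all $v\in\mathcal N_\phi$. Given $g\in H^s$, apply this to a sum of disjoint bumps of radius $\delta h/40$ that interpolates $g$ on $\Xi$. We get
$$\|I_\Xi g\|^2\le Ch^d\sum_{z\in\Xi}g(z)^2\le C\big(\|g\|^2+h^{2s}\|g\|_{H^s}^2\big),$$
where the last step is the rescaled Sobolev embedding on disjoint caps.

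Now let $\|f\|_{H^s}\le1$ and write $f=v+g$, with $v$ the part of degree at most $1/h$. Then $\|v\|_\phi\le Ch^{s-\gamma}$, $\|g\|\le h^s$ and $\|g\|_{H^s}\le1$. The claim follows. ∎

The construction below inserts points from coarse to fine and lets each group interact only with nearby points. This idea comes from Vecchia approximations and sparse Cholesky factorizations [15, 18]. In our setting the noise in each separate block must also be controlled, which is the purpose of the grading and the polygons.

**Proposition 4.5.** *Let $d/2<s\le\gamma$. Let $n\ge8^d$ and $J\ge0$ be integers, put $K=n2^{Jd}$, and suppose $n\ge C_1\log^dK$. There is a finite family of indices $b$, each with a sign $\epsilon_b$, a level $\ell(b)\in\{0,\dots,J\}$, and two sets $X_b,Z_b$ of at most $C_2n$ points. At most $C2^{\ell d}$ indices have level $\ell$, and the following hold.*

*(a) We have*
$$V(X_b)\le C\Big(2^{-\ell(b)d}+\frac{\lambda_d(n)}n\Big),\qquad\Big\|\mathrm{Id}-\sum_b\epsilon_bI_{X_b}\Big\|_{H^s\to L^2}\le CK^{-s/d}.$$

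*(b) Let $O$ be a rotation and let $S:\mathbb S^d\to\mathbb S^d$ be any map with $\operatorname{dist}(Sx,Ox)\le\delta K^{-1/d}/16$ for all $x$. Then*
$$V(SZ_b)\le C,\qquad\Big\|\mathrm{Id}-\sum_b\epsilon_bI_{SZ_b}\Big\|_{H^s\to L^2}\le CK^{-s/d}.$$

*Proof.* **Telescoping.** Put $R_\ell=2^{-\ell}$ and $h_\ell=n^{-1/d}R_\ell$, so that $h_J=K^{-1/d}$. Choose $\Xi_0\subset\dots\subset\Xi_J$, with $\Xi_\ell$ maximal among sets whose mutual distances are at least $\delta h_\ell/2$.

For $0\le\ell<J$, split $\Xi_{\ell+1}\setminus\Xi_\ell$ into at most $C2^{\ell d}$ groups, each contained in a cap of radius $R_\ell/2$. Insert the groups one at a time. Then
$$I_{\Xi_J}=I_{\Xi_0}+\sum_{\text{steps}}(I_{\Xi\cup E}-I_\Xi),\tag{4.7}$$
where $\Xi$ is the set before a step and $E$ is the group inserted.

**Grading.** Fix a step at level $\ell$. Write $R=R_\ell$ and $h=h_\ell\le R/8$, and let $E\subset B(z_0,R/2)$. Define
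$$\rho(x)=h+\eta\,(\operatorname{dist}(x,z_0)-3R)_+.$$
This is a scale function, because $1/8+\pi/4<1$.

Start from $\Xi\cap B(z_0,3R)$. While some point $x$ is farther than $\delta\rho(x)/2$ from the current set, add it. The process terminates, and we call the result $Z$. Every point of the sphere is within $\delta h/2$ of $\Xi_\ell$, so nothing is added in $B(z_0,5R/2)$. Thus $Z$ and $\Xi$ have the same points in that cap. Moreover,
$$\operatorname{dist}(x,Z)\le\frac{\delta\rho(x)}2\quad(x\in\mathbb S^d),\qquad\operatorname{dist}(z,z')\ge\frac{\delta\rho(z)}4\quad(z\ne z'\text{ in }Z\cup E).\tag{4.8}$$
The first bound holds by construction. For the second there are three cases.

* Two points of $\Xi_{\ell+1}\cap B(z_0,3R)$ are at least $\delta h/4$ apart.
* An added point $x$ is more than $\delta\rho(x)/2$ from each earlier point $z$. The Lipschitz bound then gives $\delta\rho(z)\le3\operatorname{dist}(x,z)$.
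* The distance from an added point $x$ to $E$ is at least $\operatorname{dist}(x,z_0)-R/2\ge\rho(x)\ge h$.

In particular, $Z$ and $Z\cup E$ are $\rho$-nets.

Call a point of $Z\cup E$ *inner* if it lies in $B(z_0,6R)$, and *outer* otherwise. At inner points $h\le\rho\le R$. Volume comparison gives $\sum_{\rm inner}\rho(z)^d\le CR^d$, so there are at most $Cn$ inner points. At outer points $\rho(z)\sim\operatorname{dist}(z,z_0)$, so each dyadic shell around $z_0$ contains boundedly many of them. Hence there are at most $C(\ell+1)\le Cn$ outer points, and $\sum_{\rm outer}\rho(z)\le C$.

**Polygons.** If $d\ge2$, obtain $X$ from $Z$ by replacing each outer point $z$ by a polygon with $p_z=\lceil n\rho(z)\rceil\le n$ vertices. If $d=1$, let $X=Z$. Then $|X\cup E|\le Cn$, and the polygons lie outside $B(z_0,2R)$. Proposition 4.3 gives
$$V(X),\ V(X\cup E)\le C\big(R^d+\lambda_d(n)/n\big).$$
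Indeed, for $d\ge2$ the outer points contribute at most $Cn^{-1}\lambda_d(n)\sum_{\rm outer}\rho(z)^{d-1}$. For $d=1$ they contribute at most $C$, and $\lambda_1(n)/n=1$.

Each step supplies two indices of level $\ell$, with
$$(\epsilon_b,X_b,Z_b)=(+1,X\cup E,Z\cup E)\quad\text{and}\quad(-1,X,Z).$$
One further index $(+1,\Xi_0,\Xi_0)$ has level $0$. It satisfies $|\Xi_0|\le Cn$ and $V(\Xi_0)\le C$. This proves the assertions about sizes and about $V(X_b)$.

**Approximation.** Let $W=\sum_b\epsilon_bI_{X_b}-I_{\Xi_J}$. There are at most $CK/n$ steps, and $R/h=n^{1/d}$ in each. By (4.7) and Lemma 4.2,
$$\|Wv\|\le CKe^{-cn^{1/d}}\|v\|_\phi.$$
Every finite set $X'$ satisfies $\|I_{X'}g\|\le(|X'|V(X'))^{1/2}\|g\|_\infty$. Hence also $\|Wg\|\le CK\|g\|_\infty$.

Let $\|f\|_{H^s}\le1$ and write $f=v+g$, with $v$ the part of degree at most $L$. Then $\|v\|_\phi\le CL^\gamma$ and $\|g\|_\infty\le CL^{d/2-s}$. Choosing $L=\lceil\exp(cn^{1/d}/(2\gamma))\rceil$ gives
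$$\|Wf\|\le CKe^{-c'n^{1/d}}\le CK^{-s/d},$$
provided $C_1$ is large enough. Lemma 4.4, applied to $\Xi_J$, completes the proof of (a).

**Perturbation.** For (b), rotation invariance lets us assume that $O$ is the identity. Then $S$ moves points by at most $\delta h_J/16$. The margins in (4.8) and in the choice of the $\Xi_\ell$ give the following at every step.

* $S$ is injective on $\Xi_J$ and on $Z\cup E$.
* $SZ$ and $S(Z\cup E)$ are $\rho$-nets, and $S\Xi$ is $h$-dense.
* $SZ$ and $S\Xi$ have the same points in $B(z_0,2R)$, and $SE\subset B(z_0,R)\setminus S\Xi$.

Also, $S\Xi_0$ is an $h_0$-net and $S\Xi_J$ is an $h_J$-net. Proposition 4.3 gives $V(SZ_b)\le C$, and the approximation argument applies unchanged to the images under $S$. ∎

## 5. Proofs

**Proof of Proposition 2.1.** For $g\in\mathcal N_\phi$ we have $\langle g,Y_{k,l}\rangle=\hat\phi_k\langle g,Y_{k,l}\rangle_\phi$. Thus $\operatorname{tr}_L(X)$ is the sum of $\langle I_Xv,v\rangle_\phi$ over the vectors $v=\hat\phi_k^{1/2}Y_{k,l}$ with $k\le L$. These vectors are orthonormal in $\mathcal N_\phi$, and $I_X$ is an orthogonal projector of rank $|X|$. So the sum lies in $[0,|X|]$.

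For $x\in X$, the reproducing property gives $1=(I_X1)(x)^2\le\phi(1)\|I_X1\|_\phi^2$. Therefore
$$c_\phi\le\hat\phi_0\|I_X1\|_\phi^2=\langle I_X1,1\rangle\le\sum_{x\in X}\|\chi_x\|\le(|X|V(X))^{1/2}.$$
This proves (2.1). It also gives $\operatorname{tr}_L(X)^2\le|X|^2\le c_\phi^{-2}|X|^3V(X)$.

Finally, by the addition formula, the function $\psi_x=\sum_{k\le L}\sum_lY_{k,l}(x)Y_{k,l}$ has $\|\psi_x\|^2=K$. Hence
$$\operatorname{tr}_L(X)=\sum_{x\in X}\langle\chi_x,\psi_x\rangle\le(K|X|V(X))^{1/2}.\qquad∎$$

**Proof of Theorem 3.1.** Fix an admissible scheme. We have $\mathcal R>0$ because $A$ has finite rank, and we may assume $\mathcal R\le1/4$. Let $L\ge0$ be the largest integer with $(1+L)^{2s}\mathcal R\le1/4$. The corresponding dimension $K$ satisfies
$$K\ge c\,\mathcal R^{-d/(2s)}.\tag{5.1}$$
By (3.1), $\|AY_{k,l}-Y_{k,l}\|\le1/2$ for $k\le L$. Consequently
$$\sum_jw_j\operatorname{tr}_L(\Lambda_j)\ge\frac K2,\qquad\langle A1,1\rangle\le\frac32.\tag{5.2}$$
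The Cauchy–Schwarz inequality and (2.2) give
$$\frac{K^2}4\le\mathcal V\sum_j\frac{\operatorname{tr}_L(\Lambda_j)^2}{V(\Lambda_j)}\le\mathcal V\min\{KN,\ c_\phi^{-2}T\}.\tag{5.3}$$
Since $\mathcal R\ge\sigma^2\mathcal V$, we obtain $\mathcal R\ge cK/N$ and $\mathcal R\ge cK^2/T$. Inserting (5.1) proves the bound for $\mathcal E$.

Now let all weights be nonnegative. By (2.1) and (5.2), $\sum_jw_j\le3/(2c_\phi)$. The blocks with $n_j\le c_\phi K/6$ therefore contribute at most $K/4$ to the sum in (5.2). The remaining blocks contain at most $36T/(c_\phi K)^2$ points in total. Applying Cauchy–Schwarz and the first bound in (2.2) to these blocks gives
$$\frac{K^2}{16}\le\mathcal VK\,\frac{36T}{c_\phi^2K^2}.$$
Thus $\mathcal R\ge cK^3/T$, and (5.1) proves the bound for $\mathcal E_+$. ∎

The constructions repeat blocks, so we record that this causes no difficulty.

**Lemma 5.1.** *Let $(\Lambda_j,w_j)$ be a finite list of weighted blocks, not necessarily disjoint. There is a scheme with the same block sizes, the same weights and the same $\mathcal V$, whose operator is arbitrarily close to $\sum_jw_jI_{\Lambda_j}$ in the norm $H^s\to L^2$.*

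*Proof.* Apply a separate rotation $O_j$ to each block. Almost every choice makes the blocks disjoint, and $V(O_j\Lambda_j)=V(\Lambda_j)$. Moreover,
$$I_{OX}f=\sum_{x\in X}f(Ox)\,\chi_x\circ O^{-1}.$$
This operator depends continuously on $O$ in norm, because $H^s$ embeds in a Hölder space. It remains to take all $O_j$ near the identity. ∎

**Proof of Theorem 3.3.** The zero estimator has risk $1$, so we may assume that $N$ is large. Put
$$n=\big\lfloor\min\{\bar n/C_2,\ K_*\}\big\rfloor,\qquad K_0=\min\Big\{K_*,\ \big(Nn^2/\lambda_d(n)\big)^{\frac d{2s+2d}}\Big\}.$$
Since $\lambda_d(n)\le n\le K_*$, we have $K_0\ge n$. Choose $J\ge0$ so that $K=n2^{Jd}$ satisfies $K\le K_0<2^dK$. If $C_0$ is large enough, Proposition 4.5 applies, and its blocks have at most $\bar n$ points.

For an integer $m\ge1$, repeat each $X_b$ of level $\ell$ exactly $m_\ell=m(J-\ell+1)^2$ times, and give each copy the weight $\epsilon_b/m_\ell$. The resulting operator is $\sum_b\epsilon_bI_{X_b}$. The total number of points is at most
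$$Cmn\sum_{\ell\le J}2^{\ell d}(J-\ell+1)^2\le C_3mK.$$
Take $m=\lfloor N/(C_3K)\rfloor$, which is positive for large $N$. Proposition 4.5(a) gives
$$\mathcal V\le\frac Cm\sum_{\ell\le J}\frac{1+2^{\ell d}\lambda_d(n)/n}{(J-\ell+1)^2}\le C\Big(\frac KN+\frac{K^2\lambda_d(n)}{Nn^2}\Big).$$
By Lemma 5.1 and (3.1), there is a scheme with
$$\mathcal R\le C\Big(K^{-2s/d}+\frac KN+\frac{K^2\lambda_d(n)}{Nn^2}\Big)\le CK_0^{-2s/d}.$$
If $\bar n/C_2\le K_*$, then $n\sim\bar n$ and this is the stated bound. Otherwise $K_0\ge n\sim K_*$, and $\mathcal R\le CN^{-2s/(2s+d)}$. ∎

**Proof of Corollary 3.4.** The upper bound for $\mathcal E_+$ needs only the standard estimates for quasi-uniform sets. For $K\ge1$, take $m=\lceil K^{2s/d}\rceil$ copies of a $K^{-1/d}$-net, each with weight $1/m$. By Proposition 4.3 and Lemmas 4.4 and 5.1, this gives a scheme with $\mathcal R\le CK^{-2s/d}$. It has at most $CK^{1+2s/d}$ sites and cost at most $CK^{3+2s/d}$. Choose
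$$K=c\min\big\{N^{d/(2s+d)},\ T^{d/(2s+3d)}\big\},$$
and use the zero estimator if this is less than $1$.

The upper bounds for $\mathcal E$ follow from Theorem 3.3 with $\bar n=\lfloor\sqrt{T/N}\rfloor$. Theorem 3.1 supplies all the lower bounds, except for the term $(NT)^{-s/(2s+2)}$ when $d=1$.

Let $d=1$. We claim that $V(X)\ge c$ for every nonempty finite $X$. Consider the arc from $x\in X$ to the next point of $X$, and let $t\in(0,2\pi]$ be its length. On this arc, $\chi_x$ solves the constant-coefficient equation $\mathcal Qu=0$ and starts at the value $1$.

Rescale the arc to $[0,1]$ and normalize the leading coefficient. The coefficients of the equation then depend continuously on $t\in[0,2\pi]$. By compactness in $t$ and in the unit sphere of initial data, all solutions satisfy $\int_0^1u^2\ge c\,u(0)^2$. Thus $\|\chi_x\|^2\ge ct$, and summing over $x$ proves the claim.

The first inequality in (5.3), together with (2.1), now gives
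$$K^2\le C\mathcal V\sum_jn_j^2\le C\mathcal V\sqrt{NT}.$$
By (5.1), $\mathcal R\ge c(NT)^{-s/(2s+2)}$. ∎

**Proof of Theorem 3.5.** We sample blocks at random, as in Maurey's empirical method, and correct for discarded blocks by inverse-probability weights. Constants may depend on $\tau$, and we may again assume that $N$ is large.

Let $n=\lceil C_1\log^dN\rceil$. Choose $J$ so that $K=n2^{Jd}$ satisfies
$$K\le(N/n)^{\frac d{2s+2d}}<2^dK.$$
Take the family of Proposition 4.5, and let $M\le CK/n$ be its number of indices. Let $\Pi:\mathbb S^d\to\Lambda$ be a measurable nearest-point map. For large $N$ we have $h_\Lambda\le\delta K^{-1/d}/16$, so Proposition 4.5(b) applies to $S=\Pi\circ O$ for every rotation $O$.

Draw an index $b$ and a rotation $O$ uniformly and independently. Put $X=\Pi(OZ_b)$ and $\epsilon=\epsilon_b$. Then $V(X)\le C$, and the operator $\bar A=M\,\mathbf E[\epsilon I_X]$ satisfies
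$$\|\mathrm{Id}-\bar A\|_{H^s\to L^2}\le CK^{-s/d}.\tag{5.4}$$
Each point of $OZ_b$ is uniformly distributed. So, for every $x\in\Lambda$,
$$\mathbf P(x\in X)\le C_2n\,\omega(B(x,h_\Lambda))\le Cn/N.$$
Hence $X$ meets any fixed set of at most $C_2n$ sites with probability at most $C_4n^2/N$.

Draw $m=\lfloor N/(2C_4n^2)\rfloor$ independent copies $(X^i,\epsilon^i)$ of $(X,\epsilon)$. Keep $X^i$ if it meets no other copy. Given $(X^i,\epsilon^i)$, this happens with a probability $\kappa(X^i)\ge1/2$ that depends only on $X^i$. Give each kept block the weight
$$w_i=\frac{M\epsilon^i}{m\,\kappa(X^i)}.$$
The kept blocks are disjoint, and $A=\sum_{\rm kept}w_iI_{X^i}$ has mean $\bar A$. For every outcome,
$$\mathcal V\le CM^2/m\le CK^2/N.\tag{5.5}$$

Let $\|\cdot\|_{\rm HS}$ be the Hilbert–Schmidt norm from $H^s$ to $L^2$. Point evaluations are uniformly bounded on $H^s$, so
$$\|I_{X^i}\|_{\rm HS}\le C\sum_{x\in X^i}\|\chi_x\|\le C\sqrt n.$$
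Let $A^{(i)}$ be the operator obtained when the $i$th draw is replaced by an independent one. Only the $i$th term, and the terms whose blocks meet the old or the new $X^i$, can change. Given these two sets, the number of such other terms is binomial with mean at most $1$. Hence
$$\mathbf E\|A-A^{(i)}\|_{\rm HS}^2\le CnM^2/m^2.$$
The Efron–Stein inequality [2, Theorem 3.1], summed over the coordinates in an orthonormal basis, now gives
$$\mathbf E\|A-\bar A\|_{\rm HS}^2\le\frac12\sum_{i=1}^m\mathbf E\|A-A^{(i)}\|_{\rm HS}^2\le\frac{CnM^2}m\le\frac{CnK^2}N.$$

Fix an outcome for which $\|A-\bar A\|_{\rm HS}^2$ is at most its mean. Make each unused site a singleton block of weight zero. By (3.1), (5.4) and (5.5),
$$\mathcal R\le C\big(K^{-2s/d}+nK^2/N\big)\le C(n/N)^{s/(s+d)}.$$
The blocks have at most $Cn$ points, and the cost is at most $Cmn^3+N\le CNn$. ∎

## 6. Comparison of Exponents

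We report no simulations. Instead, the table evaluates the proved bounds on $\mathbb S^2$ for a polyharmonic kernel with $s=\gamma=2$. Logarithmic factors are omitted from powers of $N$.

| Scheme | Sites | Largest block | Cost | Risk |
|---|---|---|---|---|
| Lin, Sun and Wang [8] | union of quasi-uniform blocks | $N^{1/8}$ | $N^{5/4}$ | $N^{-1/4}$ |
| Signed, Theorem 3.5 | any quasi-uniform set | $\log^2N$ | $N$ | $N^{-1/2}$ |
| Nonnegative, Corollary 3.4 | chosen | $N^{1/3}$ | $N^{5/3}$ | $N^{-2/3}$ |
| Signed, Theorem 3.3 | chosen | $N^{1/6}$ | $N^{4/3}$ | $N^{-2/3}$ |

In each of the last three rows, Theorem 3.1 shows that the risk cannot be reached with a smaller cost exponent by weights of the same kind. At cost $N$, nonnegative weights cannot do better than $N^{-2/5}$.

These results have three limitations.

* The cost is the one used in [8]. It counts dense local solves, and not the design of the blocks and weights. Theorem 3.1 is not a running-time bound for other estimators or for fast solvers.
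* The lower bounds of Theorem 3.1 hold for every SBF, but the constructions use the locality of $\mathcal Q$. They do not cover the Wendland kernel used in the experiments of [8].
* We have not determined the exact logarithmic factors on $\mathbb S^2$ or in Theorem 3.5. Nor do we know whether the square root threshold can be reached on every prescribed quasi-uniform set.
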